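\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Tail dependence without synchronous data:\\ optimal rates under unknown date shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the tail dependence coefficient count extremes that share a date, but a common shock is often recorded on different dates. We consider $n$ i.i.d.\ pairs with continuous margins, whose second components are recorded with unknown shifts of at most $m\le n/3$ dates. The bias at level $u$ is assumed to be $O(u^\rho)$. Over a class of shifts containing fixed permutations and i.i.d.\ delays, we find the minimax mean squared error up to constants. It is $n^{-2\rho/(2\rho+1)}$, as for synchronous data, up to $m_*=n^{1/(2\rho+1)}$, and $m/\{n\log(em/m_*)\}$ beyond. An explicit average of rank estimators over thresholds attains it. The coefficient thus remains estimable when every date may be wrong by a third of the record, although the value of the copula at a fixed interior point does not. The logarithm disappears for three or more series. If the shifts may depend on the whole sample and $m\ge(\log n)^4$, the bivariate rate becomes $n^{-2\rho/(2\rho+1)}+(m/n)^{2/3}$, up to logarithmic factors.
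\end{abstract}

\section{Introduction}

The tail dependence coefficient (TDC) tells a risk manager how often an extreme value of one variable comes with an extreme value of another. Its nonparametric estimator counts the dates on which both variables are beyond a threshold (Frahm et al., 2005; Schmidt and Stadtm\"uller, 2006). The threshold sets the balance between bias and variance, and Drees and Huang (1998) showed that the best balance gives the optimal rate of convergence. Garcin and Nicolas (2021) derived the asymptotic mean squared error (MSE) of this estimator, and of its averages over several thresholds, in order to select the threshold.

All this theory assumes that we know which observations belong together. In their study of equity indices, Garcin and Nicolas find the weakest tail dependence with the United States in Asian markets, and they warn that time zones may shift the dates. The difficulty is a general one. A flood reaches two gauges after a delay that depends on its size, insurance claims are reported late, and climate archives carry dating errors of many sampling steps. A delay of one day is enough to make the same-date pairs independent, however strong the true dependence.

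The usual remedies are to lag one series (Poon et al., 2004), to examine each lag with the extremogram (Davis and Mikosch, 2009), or to count coincidences in a window (Donges et al., 2016). Summing over lags goes back to Scholes and Williams (1977) for covariances, and comparing coincidences with their chance level is standard for point processes (Perkel et al., 1967). Shiotani et al.\ (2026) study the estimation of a lead-lag time between two point processes. These works do not say how accurately the TDC can be estimated when each observation has its own unknown shift.

The closest theory concerns broken samples, in which the pairing is lost altogether (DeGroot and Goel, 1980). Bai and Hsing (2005) showed that consistent inference then fails for square-integrable densities with maximal correlation below one. Jiao et al.\ (2025) proved that, outside this case, a given joint law can be distinguished from independence. The latter result is a test between two specified laws, and does not estimate an unknown dependence.

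We determine the price of date shifts for i.i.d.\ observations. Suppose that the bias at level $u$ is $O(u^\rho)$ and that the shifts, of at most $m\le n/3$ dates, are \emph{individual}. This class, defined in Section~2, contains fixed permutations and i.i.d.\ delays. Our main result is that the minimax MSE is of order
$$\frac{M}{n\log(eM/m_*)},\qquad\text{where}\quad m_*=n^{1/(2\rho+1)},\quad M=\max(m,m_*).$$
Shifts of up to $m_*$ dates therefore cost only a constant factor. More surprisingly, the error still tends to zero when $m$ is proportional to $n$. In that regime the probability of a joint exceedance cannot be estimated at any fixed level, and yet its limiting slope can. The gain comes from averaging over thresholds, as Garcin and Nicolas do, provided that the thresholds are spread geometrically. We also show that the gain is lost for three or more series. Finally, for $m\ge(\log n)^4$ and up to logarithms, shifts that depend on the whole sample cost $(m/n)^{2/3}$ in place of $m/n$.

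Section~2 describes the model and Section~3 the estimator. Section~4 selects the thresholds and contains the main theorem. Section~5 treats higher dimensions and arbitrary shifts, Section~6 returns to time zones, and Section~7 discusses the results. All proofs are in the appendices.

\section{Tail dependence coefficient and date shifts}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ pairs, which we call events, with continuous margins $F_X,F_Y$ and copula $C$. With $\delta(u)=C(u,u)$, the lower TDC is $\lambda=\lim_{u\to0^+}\delta(u)/u$. For $\rho,L>0$, the class $\mathcal C(\rho,L)$ consists of the copulas such that
\begin{equation}\label{eq:class}
|\delta(u)/u-\lambda|\le Lu^\rho,\qquad 0<u\le1.
\end{equation}
No differentiability is required. One has $\rho=\theta$ for the Clayton copula with parameter $\theta$, and $\rho=1$ for the rotated Gumbel copula.

The value $X_i$ is recorded at date $i$ and the value $Y_i$ at a date $\tau_i$, with $|\tau_i-i|\le m$. We observe $X_1,\dots,X_n$ and the unordered set $\{(\tau_i,Y_i)\}$. Throughout, $n\ge4$ and $m$ is an integer with $0\le m\le n/3$.

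Dates are taken in $\Z_n=\Z/n\Z$, and $|\cdot|$ is the circular distance. This convention is harmless. Reducing dates modulo $n$ does not increase a shift, and our lower bounds use no shift that wraps around.

To describe the shifts, let $Z_i=(X_i,Y_i,\xi_i)$ be i.i.d., where the unobserved mark $\xi_i$ may depend on $(X_i,Y_i)$ in any way. We call the shifts \emph{individual} if
$$\tau_i=\pi_{Z_i}(i),$$
where $(\pi_z)$ is an unknown measurable family of permutations of $\Z_n$, each moving no date by more than $m$. There are two main examples.
\begin{enumerate}
\item The dates of the second series are scrambled by a fixed permutation. By conditioning, our results also cover a random permutation independent of the sample.
\item One has $\tau_i=i+D_i$, where the triples $(X_i,Y_i,D_i)$ are i.i.d.\ and $|D_i|\le m$. Large shocks may, for instance, travel faster than small ones.
\end{enumerate}
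We call the shifts \emph{arbitrary} if nothing is assumed beyond $|\tau_i-i|\le m$.

The letters $c,c'$ denote positive constants that may change from line to line. They depend at most on $\rho$, $L$ and the number of series, as do the constants implied by $\asymp$.

\section{Nonparametric estimation of the TDC}

\subsection{Lower and upper tails}

Let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$. The usual estimator with threshold $k$,
$$\widehat\lambda(k)=\frac1k\,\#\{i:R_i\le k,\ S_i\le k\},$$
can no longer be computed. We can, however, count the pairs of extremes recorded close to each other:
$$N(k)=\#\{(i,j):R_i\le k,\ S_j\le k,\ |i-\tau_j|\le m\}.$$
This count contains every joint extreme, together with chance coincidences between distinct events. We remove the latter by setting
\begin{equation}\label{eq:est}
\widetilde\lambda(k)=\frac{N(k)-pk^2}{(1-p)k},\qquad p=\frac{2m}{n-1}.
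\end{equation}
For $m=0$ we recover $\widehat\lambda(k)$. For the upper TDC it suffices to replace $(X,Y)$ by $(-X,-Y)$, so we discuss only the lower tail.

\subsection{Average of estimators}

Given thresholds $k_1,\dots,k_J$ in $\{1,\dots,n\}$, put
$$\widehat\Lambda=\frac1J\sum_{j=1}^J\widehat\lambda(k_j),\qquad \widetilde\Lambda=\frac1J\sum_{j=1}^J\widetilde\lambda(k_j).$$
The first is the average estimator of Garcin and Nicolas (2021), applied to the unobserved synchronous sample. The second uses only the observed ranks and dates.

\begin{thm}\label{th:mse}
For every copula with TDC $\lambda$ and all individual shifts, $\widetilde\Lambda$ has the same bias as $\widehat\Lambda$, and
$$\E\big[(\widetilde\Lambda-\lambda)^2\big]=\E\big[(\widehat\Lambda-\lambda)^2\big]+V,
\qquad
0\le V\le\frac{8p}{1-p}\,\frac1{J^2}\sum_{j,l=1}^J\frac{\min(k_j,k_l)}{\max(k_j,k_l)}.$$
\end{thm}

Appendix~\ref{app:mse} contains the proof.

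The shifts thus add a variance term and no bias. For a single threshold, or for thresholds of comparable size, the bound on $V$ is of order $m/n$. If $k_{j+1}=2k_j$, the double sum is at most $3J$. Since $p\le8/9$, we then have
\begin{equation}\label{eq:V}
V\le c\,\frac{m}{nJ}.
\end{equation}

\section{Selection of the thresholds}

\subsection{Minimization of the MSE}

Let
$$\mathcal R_2(n,m)=\inf_T\ \sup\ \E\big[(T-\lambda)^2\big].$$
The infimum is over all estimators based on the observed data. The supremum is over $C\in\mathcal C(\rho,L)$, continuous margins and individual shifts. Recall that $m_*=n^{1/(2\rho+1)}$ and $M=\max(m,m_*)$.

\begin{thm}\label{th:main}
For all $\rho,L>0$, $n\ge4$ and $0\le m\le n/3$,
$$\mathcal R_2(n,m)\asymp\frac{M}{n\log(eM/m_*)}.$$
The upper bound is attained by $\widetilde\Lambda$ with
$$k_j=2^{j-1}\lfloor n/M\rfloor,\qquad 1\le j\le J=1+\lfloor\log_2(M/m_*)\rfloor.$$
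The lower bound still holds if the margins are known and the shifts are fixed permutations.
\end{thm}

The theorem is proved in Appendix~\ref{app:main}.

When $m\le m_*$, the rule keeps the classical threshold $n/m_*$, and the MSE has the synchronous order $m_*/n=n^{-2\rho/(2\rho+1)}$. For a Gumbel-type bias this covers shifts of up to $n^{1/3}$ dates. When $m>m_*$, the rule averages over dyadic thresholds from $n/m$ to $n/m_*$.

The logarithm has a simple explanation. In a stretch of $m$ dates, the numbers of observations below a small level $u$ in the two series have a correlation close to $\lambda$, however they are paired within the stretch. Each stretch gives a bounded amount of information at each level. But all small levels share the same $\lambda$, and levels that are far apart on a logarithmic scale fluctuate almost independently.

\subsection{Unknown $m$ and $\rho$}

The method of Lepski (1990) gives the same power of $n$ without knowledge of $m$, $\rho$ or $L$. Let $\mathcal W$ consist of $\lfloor n/3\rfloor$ and the powers of two below it. For $w\in\mathcal W$, let $T_w$ be the estimator \eqref{eq:est} with $w$ in place of $m$ and with $k=\lfloor n/w\rfloor$. Let $\widehat w$ be the smallest $w\in\mathcal W$ such that
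$$|T_w-T_v|\le2(\log n)\sqrt{v/n}\qquad\text{for all }v\in\mathcal W,\ v>w.$$

\begin{pro}\label{pro:adapt}
Let $n$ be large enough, depending on $\rho$. For $C\in\mathcal C(\rho,L)$ and individual shifts, $|T_{\widehat w}-\lambda|\le5(\log n)\sqrt{M/n}$ with probability at least $1-c/\log n$.
\end{pro}

See Appendix~\ref{app:adapt} for the proof.

\subsection{Samples with almost no dates}

Consistency does not require \eqref{eq:class}, and it extends to the tail copula $\lambda_{x,y}=\lim_{u\to0^+}C(ux,uy)/u$, for $x,y\in(0,1]$. Take
$$m=\lfloor n/3\rfloor,\qquad k_j=2^{j-1},\qquad J=\lceil\tfrac12\log_2n\rceil.$$
Define $\widetilde\Lambda_{x,y}$ like $\widetilde\Lambda$, using the conditions $R_i\le kx$ and $S_j\le ky$ in $N(k)$, and $p\lfloor kx\rfloor\lfloor ky\rfloor$ in place of $pk^2$.

With known margins, dates are not needed at all. Let $N_X(k)=\#\{i:F_X(X_i)\le k/n\}$, define $N_Y(k)$ likewise, and put
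$$\Lambda^\circ=\frac1J\sum_{j=1}^J\frac{(N_X(k_j)-k_j)(N_Y(k_j)-k_j)}{k_j}.$$

\begin{thm}\label{th:nodate}
Suppose that $\lambda_{x,y}$ exists, and let $\varepsilon_n=\sup_{u\le n^{-1/2}}|C(ux,uy)/u-\lambda_{x,y}|$. Under individual shifts of at most $n/3$ dates,
$$\E\big[(\widetilde\Lambda_{x,y}-\lambda_{x,y})^2\big]\le\frac c{\log n}+2\varepsilon_n^2\longrightarrow0,$$
where $c$ is an absolute constant. For $x=y=1$, the same bound holds for $\Lambda^\circ$.
\end{thm}

The proof is in Appendix~\ref{app:nodate}. By Theorem~\ref{th:main}, the order $1/\log n$ is optimal on $\mathcal C(\rho,L)$ in both cases.

In contrast, if $m/n$ stays bounded away from zero, no estimator of $C(u,v)$ at a fixed $(u,v)\in(0,1)^2$ is consistent for all copulas and all permutations. This is the phenomenon found by Bai and Hsing (2005), and we rederive it in the same appendix.

\section{Limits of the logarithmic gain}

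\subsection{More than two series}

Consider $d\ge3$ series. The first is correctly dated, and series $l$ is recorded at dates $\pi_{l,Z_i}(i)$, with families of permutations as in Section~2. We put $\delta(u)=C(u,\dots,u)$ and define $\lambda$, $\mathcal C(\rho,L)$ and the minimax risk $\mathcal R_d(n,m)$ as before.

\begin{thm}\label{th:dim}
For $d\ge3$, $n\ge4$ and $0\le m\le n/3$, one has $\mathcal R_d(n,m)\asymp M/n$.

Moreover, there are two fixed copulas in $\mathcal C(\rho,L)$, with the same $(d-1)$-dimensional margins, for which the following holds. If $m/n$ stays bounded away from zero, so does the largest MSE of any estimator over these two copulas and over fixed permutations.
\end{thm}

Appendix~\ref{app:dim} gives the proof and an estimator attaining the rate. With almost no dates, one can thus recover the tail copula of every pair in a portfolio, but not the coefficient describing a simultaneous crash of three assets.

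\subsection{Shifts that depend on the whole sample}

Dates are sometimes adjusted after looking at the data, for instance when the peaks of two records are aligned. Let $\mathcal R^{\mathrm{arb}}_2(n,m)$ be the bivariate minimax risk over arbitrary shifts.

\begin{thm}\label{th:arb}
For $n\ge4$ and $0\le m\le n/3$,
$$\mathcal R^{\mathrm{arb}}_2(n,m)\le c\,\Big\{\frac{m_*}n+\Big(\frac mn\Big)^{2/3}\Big\}.$$
If $n$ is large enough, depending on $\rho$ and $L$, and $m\ge(\log n)^4$, then
$$\mathcal R^{\mathrm{arb}}_2(n,m)\ge c'\,\Big\{\frac{m_*}n+\Big(\frac mn\Big)^{2/3}(\log n)^{-6}\Big\}.$$
\end{thm}

This is proved in Appendix~\ref{app:arb}. Small adjustments made across many events can imitate tail dependence, so that chance coincidences can no longer be subtracted at the previous rate.

\section{Application to time zones}

Different closing times split a daily return between two dates, which is not exactly a shift. With heavy tails, however, an extreme return is caused by a single shock, and \eqref{eq:est} remains consistent.

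Let $A_t,B_t\in\mathbb R^2$ be the returns of the two markets over the two parts of day $t$ delimited by the closing times. The synchronous return is $A_t+B_t$, but we record at date $t$
$$X_t=A_t^{(1)}+B_t^{(1)},\qquad Y_t=B_t^{(2)}+A_{t+1}^{(2)}.$$

\begin{pro}\label{pro:zones}
Let $(A_t)$ and $(B_t)$ be independent i.i.d.\ sequences, regularly varying with a common scaling function and limit measures $\nu_A,\nu_B$. Assume that $A_t+B_t$ has continuous margins and that $\nu_A+\nu_B$ charges both $\{x<-1\}$ and $\{y<-1\}$. If $k\to\infty$ and $k/n\to0$, then $\widetilde\lambda(k)$ with $m=1$ converges in probability to the lower TDC of $A_t+B_t$.
\end{pro}

The proof, in Appendix~\ref{app:zones}, also shows that the TDC of the same-date pairs retains only the contribution of $B_t$.

\section{Discussion and conclusion}

For i.i.d.\ events, estimating the TDC needs far less synchronization than its definition suggests. Individual shifts leave the optimal rate unchanged up to $m_*$ dates. Beyond that point, averaging over geometric thresholds attains the optimal rate and remains consistent up to $m=n/3$. In this last regime the convergence is only logarithmic, so the result is mainly one of identifiability.

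Several questions remain open. We have not determined the exact constants or the logarithmic factor in Theorem~\ref{th:arb}. Our lower bounds use permutations, so we do not claim optimality within the subclass of i.i.d.\ delays. Serial dependence would call for further assumptions, since a lagged dependence between distinct events can be confused with a shift.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131.
\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.
\item Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33.
\item Davis, R. A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli} 15.
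\item DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Ann. Statist.} 8.
\item Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57.
\item Donges, J. F., Schleussner, C.-F., Siegmund, J. F. and Donner, R. V. (2016). Event coincidence analysis for quantifying statistical interrelationships between event time series. \emph{Eur. Phys. J. Special Topics} 225.
\item Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.} 64.
\item Frahm, G., Junker, M. and Schmidt, R. (2005). Estimating the tail-dependence coefficient: properties and pitfalls. \emph{Insurance Math. Econom.} 37.
\item Garcin, M. and Nicolas, M. L. D. (2021). Nonparametric estimator of the tail dependence coefficient: balancing bias and variance. arXiv:2111.11128.
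\item Holroyd, A. E. and Peres, Y. (2005). Extra heads and invariant allocations. \emph{Ann. Probab.} 33.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. Preprint.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Perkel, D. H., Gerstein, G. L. and Moore, G. P. (1967). Neuronal spike trains and stochastic point processes II. \emph{Biophys. J.} 7.
\item Poon, S.-H., Rockinger, M. and Tawn, J. (2004). Extreme value dependence in financial markets. \emph{Rev. Financ. Stud.} 17.
\item Resnick, S. I. (2007). \emph{Heavy-Tail Phenomena}. Springer.
\item Schmidt, R. and Stadtm\"uller, U. (2006). Non-parametric estimation of tail dependence. \emph{Scand. J. Statist.} 33.
\item Scholes, M. and Williams, J. (1977). Estimating betas from nonsynchronous data. \emph{J. Financ. Econ.} 5.
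\item Shiotani, T., Hayashi, T. and Koike, Y. (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}

\appendix

\section{Proof of Theorem~\ref{th:mse}}\label{app:mse}

We start with a bound for permutation statistics of the type studied by Daniels (1944).

\begin{lem}\label{lem:perm}
Let $\sigma$ be a uniform permutation of $n\ge4$ elements. For $a\ne b$, let $f_{ab}$ be an $n\times n$ matrix with zero diagonal and zero row and column sums. Then $Q=\sum_{a\ne b}f_{ab}(\sigma a,\sigma b)$ is centered, and
$$\E Q^2\le8\sum_{a\ne b}\E f_{ab}(\sigma a,\sigma b)^2.$$
\end{lem}

\begin{proof}
Put $F_{ab}(i,j)=f_{ab}(i,j)+f_{ba}(j,i)$. For $e=\{a,b\}$, let $Q_e=F_{ab}(\sigma a,\sigma b)$ and $v_e^2=\E Q_e^2$. Each $Q_e$ is centered. Given $\sigma a=i$ and $\sigma b=j$, the zero sums show that $Q_{e'}$ has conditional mean
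$$-\frac{F_{aa'}(i,j)}{n-2}\quad\text{if }e'=\{a,a'\},\qquad
\frac{F_{a'b'}(i,j)+F_{a'b'}(j,i)}{(n-2)(n-3)}\quad\text{if }e'=\{a',b'\},$$
where $a',b'\notin e$. By the Cauchy--Schwarz inequality, $|\E Q_eQ_{e'}|$ is at most $v_ev_{e'}/(n-2)$ in the first case and $v_ev_{e'}/\binom{n-2}2$ in the second.

Each $e$ meets $2(n-2)$ other pairs and is disjoint from $\binom{n-2}2$. Using $2v_ev_{e'}\le v_e^2+v_{e'}^2$, we get $\E Q^2\le(1+2+1)\sum_ev_e^2$. Finally, $v_e^2\le2\E f_{ab}(\sigma a,\sigma b)^2+2\E f_{ba}(\sigma b,\sigma a)^2$.
\end{proof}

Sort the events by their first component, as $Z_{(1)},\dots,Z_{(n)}$. Let $\sigma a$ be the true date of $Z_{(a)}$ and $s_a$ the rank of its second component, and write $\pi_a=\pi_{Z_{(a)}}$. The permutation $\sigma$ is uniform and independent of the sorted sample, on which we condition. With
$$H(r,s)=\frac1J\sum_{j}\frac{\indic\{r\le k_j,\ s\le k_j\}}{k_j},$$
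we have
$$\widetilde\Lambda=\sum_{a,b}H(a,s_b)\,\frac{\indic\{|\sigma a-\pi_b(\sigma b)|\le m\}-p}{1-p}.$$
For $a=b$ the indicator equals one, so these terms add up to $\widehat\Lambda$.

Since $\pi_b$ is a permutation, every row and every column of the matrix $\indic\{|i-\pi_b(j)|\le m\}$ contains $2m+1$ ones, one of which is on the diagonal. After subtracting $p$, the off-diagonal entries therefore have zero row and column sums, and mean square $p(1-p)$. By Lemma~\ref{lem:perm}, $\widetilde\Lambda-\widehat\Lambda$ is conditionally centered, with conditional variance at most
\begin{equation}\label{eq:H}
\frac{8p}{1-p}\sum_{r,s}H(r,s)^2=\frac{8p}{1-p}\,\frac1{J^2}\sum_{j,l}\frac{\min(k_j,k_l)^2}{k_jk_l}.
\end{equation}
As $\widehat\Lambda$ is a function of the sorted sample, the theorem follows. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Upper bound}

The sets $\{i:R_i\le k\}$ and $\{i:F_X(X_i)\le k/n\}$ are nested. They thus differ by $|N_X(k)-k|$ elements, a variable whose $L^2$ norm is at most $\sqrt k$. The same holds for $Y$. The number of events below both true quantiles is binomial, with mean $n\delta(k/n)\le k$. Hence
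\begin{equation}\label{eq:sync}
\Big\|\widehat\lambda(k)-\frac{\delta(k/n)}{k/n}\Big\|_2\le\frac3{\sqrt k}.
\end{equation}
The chosen thresholds satisfy $k_1\ge n/(2M)$ and $k_J\le n/m_*$, and $m_*^{-2\rho}=m_*/n$. Summing two geometric series gives
$$\|\widehat\Lambda-\lambda\|_2\le\frac1J\sum_j\Big(\frac3{\sqrt{k_j}}+L\Big(\frac{k_j}n\Big)^\rho\Big)\le\frac cJ\sqrt{\frac Mn}.$$
By Theorem~\ref{th:mse} and \eqref{eq:V}, the MSE is at most $cM/(nJ)$. It remains to note that $J\ge\frac12\log(eM/m_*)$.

\subsection{Two copulas}\label{app:two}

We work in any dimension $d\ge2$, for later use. For $j\ge3$, let $u_j=2^{-j}$ and let $\mu_j$ be the uniform law on $I_j=[u_j/2,2u_j]$.

Choose a Lipschitz function $\chi_0$ that is positive on $(1/2,2)$ and zero elsewhere. Put
$$\chi(x)=\chi_0(x)\Big(\sum_{j\in\Z}\chi_0(2^jx)^d\Big)^{-1/d},\qquad\Phi(x)=x^{1/d}\chi(x),$$
so that $\sum_{j\in\Z}\chi(2^jx)^d=1$ for $x>0$. Let $\varphi_j(v)$ be the positive multiple of $\Phi'(v/u_j)$ that has variance one under $\mu_j$. It is centered, and bounded by a constant $b\ge1$ that does not depend on $j$. The function
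$$\Delta_j(v_1,\dots,v_d)=u_j\prod_{l=1}^d\Phi(v_l/u_j)$$
is the distribution function of the signed measure $\beta u_j\,\varphi_j^{\otimes d}\,\mu_j^{\otimes d}$, for a constant $\beta>0$. Its diagonal is $u\,\chi(u/u_j)^d$.

Take $C_0\in\mathcal C(\rho,L/2)$ such that, as measures,
\begin{equation}\label{eq:dom}
C_0\ge\kappa\sum_{j\ge3}u_j\,\mu_j^{\otimes d}\qquad\text{for some }\kappa\in(0,1].
\end{equation}
Such a copula exists. The Clayton copula with parameter $\rho$ has density at least $cu_j^{1-d}$ on $I_j^d$, and almost every point lies in at most two of these cubes, so it satisfies \eqref{eq:dom}. It has $\delta(u)/u=(d-(d-1)u^\rho)^{-1/\rho}$. Mixing it with the comonotone copula makes the constant in \eqref{eq:class} as small as desired.

For $j_1\ge3$ and $h>0$, put
$$C_1=C_0+h\sum_{j\ge j_1}\Delta_j,\qquad\eta=\beta h/\kappa,$$
and assume
\begin{equation}\label{eq:small}
\eta b^d\le\tfrac12,\qquad h\le\tfrac L2u_{j_1}^\rho.
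\end{equation}
Then $C_0$ and $C_1$ are mixtures with the same weights. An event receives the label $j\ge j_1$ with probability $\kappa u_j$. Its law is then $\mu_j^{\otimes d}$ under $C_0$, and $(1+\eta\varphi_j^{\otimes d})\mu_j^{\otimes d}$ under $C_1$. Otherwise it receives the label $0$ and has the same law under both.

Since $\varphi_j$ is centered, $C_1$ is a copula with the same $(d-1)$-dimensional margins as $C_0$. The difference between the two ratios $\delta(u)/u$ lies in $[0,h]$ and equals $h$ for $u\le u_{j_1}$. The TDCs therefore differ by $h$, and $C_1\in\mathcal C(\rho,L)$ by \eqref{eq:small}.

\subsection{Information in a broken sample}

For $d=2$, the next lemma is the rank-one case of the calculation of Bai and Hsing (2005).

\begin{lem}\label{lem:broken}
Let $\varphi$ be centered with variance one under $\mu$, and let $1+\eta\varphi^{\otimes d}\ge0$. Draw $N$ independent vectors from $\mu^{\otimes d}$ or from $(1+\eta\varphi^{\otimes d})\mu^{\otimes d}$. Keep only the unordered set $\mathbf v_l$ of values of each coordinate $l$. The likelihood ratio is $1+G$, where
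$$G=\sum_{r=1}^N\eta^r\binom Nr^{1-d}\prod_{l=1}^de_r(\mathbf v_l),\qquad
\E_0G^2=\sum_{r=1}^N\eta^{2r}\binom Nr^{2-d}.$$
Here $e_r(\mathbf v)$ is the $r$-th elementary symmetric polynomial in the $\varphi(v)$, $v\in\mathbf v$.
\end{lem}

\begin{proof}
The ratio is the average of $\prod_i(1+\eta\prod_l\varphi(v_{l,i}))$ over separate permutations of each coordinate. Expand the product. Each of the $\binom Nr$ terms of order $r$ averages to $\eta^r\prod_l\{e_r(\mathbf v_l)/\binom Nr\}$. Under the first law the coordinates are independent, and the $e_r$ are orthogonal with $\E_0e_r^2=\binom Nr$.
\end{proof}

The Kullback--Leibler divergence is at most $\E_0G^2$. For $\eta\le1/2$ and $N\ge1$, this is at most $2\eta^2$ if $d=2$. If $d\ge3$, it is at most $N^{-1}\sum_{1\le r<N}\eta^{2r}+\eta^{2N}\le3\eta^2/N$.

Now take uniform margins. Cut the dates into at most $2n/(m+1)$ blocks of at most $m+1$ consecutive dates. In each block, permute each series other than the first uniformly and independently. This defines a prior on fixed permutations. Let $P_0,P_1$ be the resulting laws of the data.

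Consider the richer observation consisting of:
\begin{itemize}
\item the labels of all the events;
\item the complete events with label $0$;
\item for each block and each label $j\ge j_1$, the unordered set of values of each coordinate.
\end{itemize}
The data can be generated from it in the same way under both hypotheses. By exchangeability, one assigns the first coordinates of each group to the dates of that group uniformly at random. One then assigns the values of each other series uniformly to the dates of their block.

The labels have the same law under both hypotheses, and the groups are independent given the labels. Hence $\KL(P_1,P_0)$ is at most the expected sum of the divergences of the groups. The size $N$ of a group with label $j$ is binomial, with mean at most $(m+1)u_j$. For $d=2$, this gives
\begin{equation}\label{eq:KL2}
\KL(P_1,P_0)\le\frac{4\eta^2n}{m+1}\sum_{j\ge j_1}\min\{1,(m+1)u_j\}
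\le\frac{c\,h^2n}{m+1}\log\big(1+(m+1)u_{j_1}\big).
\end{equation}
For $d\ge3$, we use $\E[N^{-1}\indic\{N\ge1\}]\le\min(\E N,2/\E N)$. Within a block, $\E N$ is halved when $j$ increases by one, so these minima have a bounded sum. Thus
\begin{equation}\label{eq:KL3}
\KL(P_1,P_0)\le c\,h^2n\min\{u_{j_1},(m+1)^{-1}\}.
\end{equation}

\subsection{Lower bound}\label{app:lower}

When two targets differ by $h$, the larger of the two MSEs of any estimator is at least
\begin{equation}\label{eq:lecam}
\frac{h^2}4\big(1-\TV(P_0,P_1)\big)\ge\frac{h^2}8\,e^{-\KL(P_1,P_0)}
\end{equation}
(see Tsybakov, 2009, Chapter~2). An average over the prior is at most the supremum over fixed permutations.

Choose $u_{j_1}$ as the largest power of two not exceeding $\frac18(M/n)^{1/(2\rho)}$. Then $Mu_{j_1}\le(M/m_*)^{1+1/(2\rho)}$. Put
$$h^2=\frac{c_0M}{n\log(eM/m_*)}.$$
For a small constant $c_0$, both conditions in \eqref{eq:small} hold.

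If $m\le m_*$, the right side of \eqref{eq:KL2} is at most $ch^2nu_{j_1}\le ch^2n/m_*\le c$. If $m>m_*$, it is at most
$$ch^2\,\frac nM\,\log\big(1+2(M/m_*)^{1+1/(2\rho)}\big)\le c'.$$
In both cases \eqref{eq:lecam} gives the lower bound. \qed

\section{Proof of Proposition~\ref{pro:adapt}}\label{app:adapt}

For large $n$, there is $w_0\in\mathcal W$ with $M\le w_0\le2M$. For $v\ge w_0$, Theorem~\ref{th:mse} and \eqref{eq:sync} give $\E(T_v-\lambda)^2\le cv/n$. We apply Chebyshev's inequality to these $O(\log n)$ estimators. With probability at least $1-c/\log n$, all of them satisfy $|T_v-\lambda|\le(\log n)\sqrt{v/n}$. On this event $\widehat w\le w_0$, and
$$|T_{\widehat w}-\lambda|\le|T_{\widehat w}-T_{w_0}|+|T_{w_0}-\lambda|\le3(\log n)\sqrt{2M/n}.$$
This is the claimed bound. \qed

\section{Proof of Theorem~\ref{th:nodate}}\label{app:nodate}

Appendix~\ref{app:mse} applies to $\widetilde\Lambda_{x,y}$ with a nonnegative kernel that is pointwise at most $H$. By \eqref{eq:H}, the added variance is at most $c/J$. The argument for \eqref{eq:sync} applies with $5$ in place of $3$, to allow for rounding. As $k_J\le\sqrt n$, the synchronous average has $L^2$ error at most $c/J+\varepsilon_n$. This proves the first bound.

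For $\Lambda^\circ$, put $U_i=F_X(X_i)$, $V_i=F_Y(Y_i)$ and $t_j=k_j/n$. Then $\Lambda^\circ=\sum_{i,i'}K(U_i,V_{i'})$, where
$$K(u,v)=\frac1J\sum_j\frac{(\indic\{u\le t_j\}-t_j)(\indic\{v\le t_j\}-t_j)}{k_j}.$$
The sum over $i=i'$ has mean $J^{-1}\sum_j(\delta(t_j)/t_j-t_j)$, which is within $\varepsilon_n+n^{-1/2}$ of $\lambda$. Its standard deviation is at most $J^{-1}\sum_jk_j^{-1/2}\le c/J$.

The terms with $i\ne i'$ are centered in each argument, so two of them are uncorrelated unless they involve the same two events. Their sum has variance at most
$$2n^2\,\E K(U_1,V_2)^2\le\frac2{J^2}\sum_{j,l}2^{-|j-l|}\le\frac6J.$$
This proves the second bound. \qed

\medskip
For the remark following the theorem, compare independence with the copula density $1+\varphi(u)\varphi(v)/6$, where $\varphi(u)=\sqrt3(2u-1)$. The two copulas differ at every interior point. Under the block prior, Lemma~\ref{lem:broken} bounds their divergence by $cn/(m+1)$, so no test separates them consistently when $n/m$ is bounded.

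\section{Proof of Theorem~\ref{th:dim}}\label{app:dim}

\paragraph{Lower bounds.} Choose $j_1$ as in Appendix~\ref{app:lower}, and $h^2=c_0M/n$. Then \eqref{eq:KL3} is bounded, and \eqref{eq:lecam} gives $\mathcal R_d\ge cM/n$. For the second statement, take $j_1=3$ and a fixed $h$ satisfying \eqref{eq:small}. The divergence is then at most $cn/(m+1)$.

\paragraph{Upper bound.} We may assume $m\ge1$. We may also assume that $m/n$ is below a small constant, since otherwise the estimator $0$ attains the bound.

Put $k=\lfloor n/M\rfloor$, so that $mk\le n$. We condition on the sorted sample, as in Appendix~\ref{app:mse}. For a set $A$ of series, let $n_A$ be the number of events with rank at most $k$ in every series of $A$. We construct estimators with
\begin{equation}\label{eq:rec}
\|\widetilde n_A-n_A\|_2\le c\sqrt k
\end{equation}
by induction on $|A|$. For $|A|=1$, take $\widetilde n_A=k$.

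Let $A=\{l_1,\dots,l_q\}$ and $w_r=2(r-1)m$. Consider the tuples of events $(a_1,\dots,a_q)$ such that $a_r$ has rank at most $k$ in series $l_r$. We count such a tuple if, for every $r$, the recorded date of $a_r$ in series $l_r$ is within $w_r$ of the recorded date of $a_1$ in series $l_1$. The resulting count $N_A$ is observable.

\emph{Mean of $N_A$.} Reveal the dates of $a_1,a_2,\dots$ in turn, and suppose that the constraints before step $r$ hold. The true dates of the $t$ distinct earlier events are then within $w_{r-1}+m$ of the center of the window. Every admissible permutation therefore sends them into the window of radius $w_r$. If $a_r$ repeats an earlier event, its constraint holds automatically. Otherwise it holds with conditional probability $(2w_r+1-t)/(n-t)$.

The probability that a tuple is counted thus depends only on the partition $P$ of $A$ that records which of its events coincide. This probability is known, is $O((m/n)^{|P|-1})$, and equals one for $P=\{A\}$. The number of tuples whose partition is $P$ or coarser is $\prod_{B\in P}n_B$. M\"obius inversion on partitions gives
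$$\E N_A=\sum_P\gamma_P\prod_{B\in P}n_B,$$
with known coefficients $\gamma_P=O((m/n)^{|P|-1})$ and $\gamma_{\{A\}}=1+O(m/n)\ge1/2$.

\emph{Variance of $N_A$.} The spectral gap of random transpositions is $2/n$ (Diaconis and Shahshahani, 1981), which means that
$$\operatorname{Var}f(\sigma)\le\frac1{4n}\sum_{a,b}\E\big[(f(\sigma\circ(a\,b))-f(\sigma))^2\big].$$
A transposition affects only the tuples containing $a$ or $b$. Hence $\operatorname{Var}N_A\le c\sum_a\E W_a^2$, where $W_a$ is the number of counted tuples containing $a$.

This number vanishes unless $a$ is one of the at most $dk$ events that are extreme in some series. In that case $W_a\le d(1+W)^{d-1}$, where $W$ counts the other such events within $4dm$ dates of $a$. The variable $W$ is hypergeometric with mean $O(mk/n)=O(1)$, so its moments are bounded. Therefore $\operatorname{Var}N_A\le ck$.

\emph{The estimator.} Let $\widetilde n_A$ be the projection on $[0,k]$ of
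$$\frac1{\gamma_{\{A\}}}\Big(N_A-\sum_{P\ne\{A\}}\gamma_P\prod_{B\in P}\widetilde n_B\Big).$$
The error in the term indexed by $P$ is at most $c(mk/n)^{|P|-1}\sum_{B\in P}|\widetilde n_B-n_B|$, which proves \eqref{eq:rec}.

Inequality \eqref{eq:sync} holds in dimension $d$ with $d+1$ in place of $3$. The MSE of $\widetilde n_{\{1,\dots,d\}}/k$ is thus at most $c\{1/k+(k/n)^{2\rho}\}\le cM/n$. \qed

\section{Proof of Theorem~\ref{th:arb}}\label{app:arb}

\subsection{Upper bound}

The case $m=0$ is covered by Theorem~\ref{th:main}, so let $m\ge1$. Whatever the shifts, $0\le N(k)-k\widehat\lambda(k)\le N'$, where $N'$ counts the pairs $i\ne j$ with $R_i\le k$, $S_j\le k$ and $|i-j|\le2m$.

Put $p'=\min\{1,4m/(n-1)\}$. Given the sorted sample, $N'$ has mean at most $p'k^2$ and, by Lemma~\ref{lem:perm}, variance at most $8p'k^2$. By \eqref{eq:sync}, the MSE of $N(k)/k$ is at most
$$c\,\big\{1/k+(k/n)^{2\rho}+(mk/n)^2+m/n\big\}.$$
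It suffices to take $k=\lfloor\min\{n/m_*,(n/m)^{2/3}\}\rfloor$.

\subsection{Lower bound}

The term $m_*/n$ follows from Theorem~\ref{th:main} with $m=0$. For the other term, we shift a sample from $C_0$ so that it resembles a shifted sample from $C_1$. The use of data-dependent rotations is inspired by the allocation rules of Holroyd and Peres (2005).

Throughout, $n$ is large and
$$\ell=\log n,\qquad\eta=(m/n)^{1/3}\ell^{-3},\qquad\alpha=\ell^2/m.$$
We fix an odd prime $w$ between $1/(2\eta\ell^2)$ and $1/(\eta\ell^2)$. Since $m\ge\ell^4$, we have $w\le n^{1/3}$.

\paragraph{Step 1: the mixture.} Use $C_0$ and $C_1$ of Appendix~\ref{app:two}, with $d=2$, $j_1=3$ and $h=\kappa\eta/\beta$. We include in $C_0$ a small multiple of the copula whose density is $0$ on $[0,\frac14]^2$, $8/9$ on $(\frac14,1]^2$ and $4/3$ elsewhere. That copula belongs to $\mathcal C(\rho,4^\rho)$, so we can keep $C_0\in\mathcal C(\rho,L/2)$.

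Call a label $j\ge3$ \emph{active} if $u_j\ge\alpha\eta\ell^3$. There are at most $2\ell$ active labels. For each of them, put
$$\alpha_j=\max(\alpha,u_j),\qquad\epsilon_j=u_j/\alpha_j,\qquad N_j=\lceil\alpha_j/\alpha\rceil,\qquad\nu_j=\epsilon_j\mu_j+(1-\epsilon_j)\mu_*,$$
where $\mu_*$ is uniform on $[\frac12,1]$. Note that $\epsilon_j\ge\eta\ell^3$, and that $\epsilon_j=1$ or $N_j=1$.

We now represent the same two copulas by a different mixture. An active label $j$ has weight $\kappa\alpha_j$. Its law is $\nu_j^{\otimes2}$ under $C_0$ and $(1+\eta\psi_j^{\otimes2})\nu_j^{\otimes2}$ under $C_1$, where $\psi_j=\epsilon_j^{-1/2}\varphi_j\indic_{I_j}$. The function $\psi_j$ is centered with variance one under $\nu_j$, and $\eta\psi_j^2\le b^2/\ell^3\le1/2$. The weighted difference of the two laws is still $h\Delta_j$. Inactive labels are unchanged.

The remaining measure, with label $0$, is the same under both copulas. It is nonnegative for a small constant $\kappa$. Indeed,
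$$\alpha_j\nu_j^{\otimes2}\le u_j(\mu_j\otimes\mu_j+\mu_j\otimes\mu_*+\mu_*\otimes\mu_j)+\alpha\,\mu_*\otimes\mu_*,$$
the measure $\sum_ju_j\mu_j$ has a bounded density, and $2\ell\alpha\le1$.

\paragraph{Step 2: cells and windows.} For each active $j$, cut the events with label $j$ into consecutive cells of $N_j$ events. Cut these cells into consecutive windows of $w$ cells. At most $w$ cells are left over, one of them possibly incomplete. Arrange the cells of a window in the cyclic order $1,3,\dots,w,w-1,\dots,4,2$, and index them by $\Z_w$.

Any $m$ consecutive dates contain on average at least $\kappa\ell^2N_j/2$ events with label $j$. By the Chernoff bound, with probability tending to one, all such stretches contain at least $3N_j$ of them, for every active $j$. On this event, a value moved within its cell or to a cyclically adjacent cell is shifted by at most $m$ dates. Outside this event we apply no shift.

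Under $C_1$, we permute the second components uniformly within each cell. Under $C_0$, we will rotate the second components of each window by at most one cell.

\paragraph{Step 3: rotating a window.} Condition on the labels and consider one window. Let $Q_0$ be its law under $C_0$, which is invariant under rotation of the second components. Let $Q_1$ be its law under $C_1$ after the permutations. With $G$ from Lemma~\ref{lem:broken}, applied to $\nu_j$ and $\psi_j$, put
$$L_t=\prod_{s\in\Z_w}\big(1+G(\mathbf x_s,\mathbf y_{s+t})\big),\qquad\bar L=\frac1w\sum_{t\in\Z_w}L_t.$$
Then $dQ_1/dQ_0=L_0>0$.

Let $g=\E_0G^2\le2\eta^2$. We have $\E_0L_t^2=(1+g)^w$. Now expand $\E_0L_0L_t$ for $t\ne0$. As $G$ is centered in each argument, a term survives only if both products select the same set of cells and this set is invariant under translation by $t$. Since $w$ is prime, the set is empty or full, and so $|\E_0L_0L_t-1|\le g^w$. As $wg\le1$, every $\mathcal T\subset\Z_w$ satisfies
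\begin{equation}\label{eq:f}
\E_0f_{\mathcal T}^2\le w\{(1+g)^w-1\}+w^2g^w\le6w^2\eta^2,
\qquad f_{\mathcal T}=\sum_{t\in\mathcal T}(L_t-1).
\end{equation}
By rotation invariance, $Q'=(L_0/\bar L)Q_0$ is a probability, and
\begin{equation}\label{eq:KLw}
\KL(Q_1,Q')=\E_1\log\bar L\le\log\E_0\bar L^2\le6\eta^2.
\end{equation}

The laws $Q_0$ and $Q'$ give the same distribution to the orbit under rotation. Given the orbit, with a measurably chosen origin, $Q_0$ is uniform on $\Z_w$ and $Q'$ has weights $L_t/(w\bar L)$.

Call the orbit \emph{good} if $|f_{\mathcal T}|\le1/8$ for every cyclic interval $\mathcal T$. In that case the sums $F_t=\sum_{s=0}^t(1-L_s/\bar L)$ satisfy $|F_t|\le1/2$, with $F_{-1}=F_{w-1}=0$. Move from $t$ to $t+1$ with probability $\max(F_t,0)$, and to $t-1$ with probability $\max(-F_{t-1},0)$. The resulting mass at $t$ is
$$\frac{1-F_t+F_{t-1}}w=\frac{L_t}{w\bar L}.$$
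On a bad orbit we do not move. This rotation turns $Q_0$ into a law whose total variation distance from $Q'$ is at most $Q_0(\text{bad})$.

\paragraph{Step 4: bad orbits are rare.} Condition on which values of the window lie in $I_j$. Then $f_{\mathcal T}$ is a multilinear polynomial in independent variables $\varphi_j(\cdot)$, which are centered, have variance one and are bounded by $b$. Each monomial has an even degree $2r$ and carries the factor $\eta^r$.

By convexity, replacing each variable by $b$ times a fair sign does not decrease the $L^q$ norm. For fair signs and $q\ge2$, the inequality of Bonami (1970) states that
$$\Big\|\sum_Sc_S\prod_{i\in S}\varepsilon_i\Big\|_q^2\le\sum_S(q-1)^{|S|}c_S^2.$$
Take $q=\ell$. The conditional norm $\|f_{\mathcal T}\|_\ell$ is then at most the conditional $L^2$ norm of the same polynomial with $\eta$ replaced by $\eta'=b^2\ell\eta$. Note that $w\eta'\le b^2/\ell$.

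If $\epsilon_j=1$, the conditioning is trivial. The computation \eqref{eq:f} with $\eta'$ gives $\|f_{\mathcal T}\|_\ell\le c/\ell$.

Otherwise $N_j=1$. Let $n_t$ be the number of $s$ such that $x_s$ and $y_{s+t}$ both lie in $I_j$. Put $\zeta=(\eta'/\epsilon_j)^2\le b^4/\ell^4$. The same expansion gives
$$\|f_{\mathcal T}\|_\ell^2\le\sum_t\{(1+\zeta)^{n_t}-1\}+w^2\zeta^w.$$
Each $n_t$ is binomial with mean $w\epsilon_j^2$. The sum $\sum_tn_t$ is the product of two binomial variables with mean $w\epsilon_j\ge\ell/2$. A binomial variable exceeds a level $x$ of at least six times its mean with probability at most $2^{-x}$. Hence, outside an event of probability at most $(w+2)n^{-4}$,
$$\max_tn_t\le6w\epsilon_j^2+6\ell,\qquad\sum_tn_t\le(12w\epsilon_j)^2.$$
Then $\zeta n_t\le1$ for all $t$, and $\|f_{\mathcal T}\|_\ell^2\le288w^2\eta'^2+w^2\zeta^w\le c/\ell^2$.

In both cases, Markov's inequality bounds the conditional probability that $|f_{\mathcal T}|>1/8$ by $(c/\ell)^\ell\le n^{-10}$. There are at most $w^2$ cyclic intervals, so $Q_0(\text{bad})\le n^{-3}$.

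\paragraph{Step 5: conclusion.} There are at most $n$ windows. Up to $o(1)$ in total variation, the shifted sample under $C_0$ thus has law $Q'$ in each window, independently given the labels.

The divergence of the shifted sample under $C_1$ from this law has three parts.
\begin{itemize}
\item Each active label has on average at most $n\alpha/w$ windows, and each window contributes at most $6\eta^2$ by \eqref{eq:KLw}.
\item Each active label has at most $w$ leftover cells, and each contributes at most $2\eta^2$.
\item There are on average at most $2n\alpha\eta\ell^3$ events with an inactive label $j\ge3$, and each contributes at most $\eta^2$.
\end{itemize}
The total is at most $c(n\alpha\eta^3\ell^3+\ell w\eta^2)\le c(\ell^{-4}+\eta/\ell)$, which tends to zero. By Pinsker's inequality, the two laws of the data are at total variation distance $o(1)$. By \eqref{eq:lecam}, the risk is at least $ch^2=c'(m/n)^{2/3}\ell^{-6}$. \qed

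\section{Proof of Proposition~\ref{pro:zones}}\label{app:zones}

The limit measure of a sum of independent regularly varying vectors is the sum of their limit measures (Resnick, 2007, Section~7.3). Choose $x_0,y_0<0$ such that $\nu_A+\nu_B$ gives mass one to each of $\{x\le x_0\}$ and $\{y\le y_0\}$. Let $\Gamma$ be the intersection of these sets, which is a continuity set by homogeneity. The TDC of $A_t+B_t$ is then $\lambda=\nu_A(\Gamma)+\nu_B(\Gamma)$.

The variables $X_t$ and $Y_t$ have the same laws as the components of $A_t+B_t$. Moreover,
$$(X_t,Y_t)=B_t+(A_t^{(1)},0)+(0,A_{t+1}^{(2)}),$$
and the limit measures of the last two terms do not charge $\Gamma$. The pair $(X_t,Y_t)$ therefore has TDC $\nu_B(\Gamma)$. In the same way, $(X_{t+1},Y_t)$ has TDC $\nu_A(\Gamma)$, while $X_{t-1}$ and $Y_t$ are independent.

Fix $\varepsilon\in(0,1)$. In $N(k)$, replace the empirical thresholds by the true quantiles of level $(1\pm\varepsilon)k/n$. Apart from two boundary terms, we obtain a sum of finitely dependent indicators with mean $(1\pm\varepsilon)k\lambda+o(k)$ and variance $O(k)$. With probability tending to one, the empirical thresholds lie between these quantiles. Hence $N(k)/k\to\lambda$ in probability. Since $pk\to0$, the same holds for $\widetilde\lambda(k)$. \qed

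\end{document}
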